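# Making relaxation times measurable using a pinned two-chain approach: PinPOINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce PinPOINT, a convergence diagnostic for reversible Markov chains on $S\subseteq\Sigma^n$ that is provably correct and has cost polynomial in $n$. Known estimators of the relaxation time have cost polynomial in $|S|$, and known adaptive mean estimators certify only the function they are given.

PinPOINT estimates the *pinned relaxation time* $\tau_{\rm pin}$, the largest relaxation time obtained by freezing an initial segment (possibly empty) of the coordinates. Its input is a possibly loose bound $\mathcal T$ on the mixing time. With high probability it returns a number $\hat\tau=O(\tau_{\rm pin}\log^2(n|\Sigma|/\eta))$ such that the chain has relaxation time at most $\hat\tau$ once stationary mass $\eta$ is discarded. It uses
$$\tilde O\Big(\frac{\mathcal T}{\eta}+\frac{\tau_{\rm pin}|\Sigma|n^2}{\eta^2}\Big)$$
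transitions. We show that the first term is optimal up to logarithms, and that replacing $\tau_{\rm pin}$ by the ordinary relaxation time forces exponential cost.

The analysis rests on a local-to-global theorem valid for every lazy reversible chain. If each single coordinate forgets its start after a suitable random lag of mean $O(t)$, with the earlier coordinates frozen, then a weak Poincaré inequality holds with constant $O(t)$. As an application, we count $q$-colorings to constant precision in $\tilde O(\mathcal T+\tau_{\rm pin}qn^2)$ transitions, paying the loose bound only polylogarithmically many times.

## 1 Introduction

Given a Markov chain $\mathcal M$ with stationary distribution $\pi$, we want to know how long it must run before its output can be trusted. For reversible chains the answer is governed by the relaxation time $\tau_{\rm rel}$, which controls the error of every empirical mean. This quantity is rarely known. A proof of rapid mixing supplies a bound $\mathcal T$, but that bound covers the worst instance of a class and can exceed the truth by a large polynomial factor.

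Practitioners instead monitor a few observables, usually single coordinates, and stop when these decorrelate. This is unsound, because the slowest mode of a chain can be invisible in every coordinate.

Cousins, Haddadan and Upfal [CHU20] proposed a middle course: use $\mathcal T$ to guarantee correctness, and let the observed chain determine most of the cost. Their estimator, DynaMITE, does this for the mean of one given function. It avoids estimating the relaxation time, since the known lower bounds for that task grow polynomially with the number of states. We ask:

*Can a loose mixing bound be turned, in polynomial time, into a nearly tight bound on the relaxation time of a chain with exponentially many states?*

We show that it can, up to a small exceptional set, whenever freezing coordinates does not slow the chain down much. The algorithm does not assume this property. It is sound for every lazy reversible chain, and the property affects only its cost and its tightness.

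### 1.1 Preliminaries

Let $S\subseteq\Sigma^n$ with $q\doteq|\Sigma|\ge2$. The chain $\mathcal M$ on $S$ is irreducible, reversible with respect to $\pi$, and lazy, meaning $\mathcal M(x,x)\ge\frac12$. Expectations, inner products and norms of functions refer to $\pi$. We write $\tau_{\rm mix}$ for the mixing time to total variation distance (TVD) $\frac14$, and $\mathcal T\ge\tau_{\rm mix}$ for the given integer bound.

**Access model.** An algorithm receives a state $x_0$ and may request one transition of $\mathcal M$ from any state it has seen. Its *complexity* is the number of requests. It is given neither transition probabilities nor stationary weights. The notation $\tilde O$ hides logarithms of $n$, $q$, the inverse precision and the pinned relaxation time.

**Pinning.** A *$j$-cell* is a class of states that agree on their first $j$ coordinates. The *pinned chain* $\mathcal M_j$ takes a step of $\mathcal M$ and undoes it if it leaves the current $j$-cell. It is lazy and reversible with respect to $\pi$. With $L_j\doteq I-\mathcal M_j$, its Dirichlet form is
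$$\mathcal E_j(g)\doteq\langle g,L_jg\rangle=\tfrac12\sum_{x,y\text{ in the same }j\text{-cell}}\pi(x)\mathcal M(x,y)\,(g(x)-g(y))^2 .$$
Hence $L_0\succeq L_1\succeq\dots\succeq L_n=0$.

We write $\mathbb E_j$ for conditional expectation given the first $j$ coordinates, and $p_j$ for the conditional law of coordinate $j+1$ given them. The Hellinger distance is $d_H(\mu,\nu)\doteq\|\sqrt\mu-\sqrt\nu\|_2$.

### 1.2 Related Work

Hsu et al. [HKL+17] estimate $\tau_{\rm rel}$ from a trace of length $\tilde O(\tau_{\rm rel}/\pi_{\min})$, and show that a single trace needs length $\tilde\Omega(\tau_{\rm rel}|S|)$. Later work treats nonreversible chains [WK19] and small memory [CT18]. With restarts, collision counting reduces the dependence on the state space to about $\sqrt{|S|}$ [GR00, BM07].

The negative results extend to weaker targets. Judd and Esposito [JE26] show that estimating the average mixing time from a trace has cost nearly linear in an effective support size. Bhatnagar, Bogdanov and Mossel [BBM10] show that diagnosing convergence is SZK-hard even when a polynomial mixing bound is promised.

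Efficient guarantees are known for narrower tasks. Aldous and Bandyopadhyay [AB01] use a few exact samples to validate a confidence interval for one mean. DynaMITE starts from a loose bound and adapts to the *inter-trace variance* $\mathrm{trv}^{(s)}(f)$, the variance of the average of $f$ over a stationary trace of length $s$. Haddadan et al. [HZCU21] extend it to partition functions. Coupling diagnostics [PW96, BJV19] bound mixing, but are only as tight as the coupling supplied. Bidirectional Monte Carlo [GGA15] uses an exact sample and known weights to validate an annealed estimate of a normalizing constant.

Our proof begins with the martingale decomposition of the variance, as in Lu and Yau [LY93] and in localization schemes [CE22]. The closest local-to-global theorem is that of Chen et al. [CFJ+25]. Its hypothesis is an inequality for all functions, summed over coordinates, under every pinning. Checking such a hypothesis one coordinate at a time spends the Dirichlet form once per coordinate, and can lose a factor $n$. Our hypothesis concerns one coordinate at a time and only typical pinnings, so it can be tested, and the loss is polylogarithmic.

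| method | quantity estimated | complexity |
|---|---|---|
| This paper | $\tau_{\rm pin}$, within $O(\log^2\frac{nq}{\eta})$, up to mass $\eta$ | $\tilde O(\mathcal T/\eta+\tau_{\rm pin}qn^2/\eta^2)$ |
| Single trace [HKL+17] | $\tau_{\rm rel}$ | $\tilde O(\tau_{\rm rel}/\pi_{\min})$ |
| Collisions [BM07] | mixing time from $x_0$, for uniform $\pi$ | about $\sqrt{\lvert S\rvert}$ runs |
| DynaMITE [CHU20] | one mean, for $f$ of range 1 | $\tilde O(\mathcal T/\varepsilon+\tau_{\rm rel}\mathrm{trv}^{(\tau_{\rm rel})}/\varepsilon^2)$ |

*Table 1. Both $1/\pi_{\min}$ and $|S|$ are typically exponential in $n$.*

### 1.3 Our Contributions

1. We prove that decorrelation of single coordinates under typical pinnings implies a Poincaré inequality outside a small set (Theorem 2.5).
2. We design PinPOINT, which estimates the pinned relaxation time within a polylogarithmic factor (Theorems 3.1 and 3.2). To our knowledge, it is the first diagnostic of cost polynomial in $n$ with such a guarantee.
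3. We show that its dependence on $\mathcal T$ is optimal up to logarithms, and that neither the exceptional set nor the pinning can be dropped (Proposition 3.3).
4. For Bayesian posteriors and planted models, we obtain an average-case version that needs no mixing bound (Corollary 3.4).
5. We obtain an approximate counting algorithm in which the loose bound is not multiplied by any power of $n$ (Theorem 4.1).

## 2 The Pinned Relaxation Time

A slow region of tiny mass cannot be found by sampling, so we allow a small set to be discarded.

**Definition 2.1 (Pinned relaxation time).** For $\eta\ge0$, let $\tau_j(\eta)$ be the least $\rho$ for which some $G\subseteq S$ with $\pi(G)\ge1-\eta$ satisfies
$$\min_a\ \mathbb E\big[\mathbf 1_G\,(g-a)^2\big]\le\rho\,\mathcal E_j(g)\qquad\text{for all }g:S\to\mathbb R .\tag{1}$$
Here $a$ ranges over functions of the first $j$ coordinates, and $\tau_j(\eta)=\infty$ if there is no such $\rho$. Define
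$$\tau_{\rm rel}(\eta)\doteq\tau_0(\eta),\qquad \tau_{\rm pin}(\eta)\doteq\max\{1,\tau_0(\eta),\dots,\tau_{n-1}(\eta)\},\qquad\tau_{\rm pin}\doteq\tau_{\rm pin}(0).$$

**Remark.** These quantities are nonincreasing in $\eta$, and $\tau_{\rm rel}(0)=\tau_{\rm rel}$. By the Dirichlet principle, the best constant in (1) for $j=0$ is the ordinary relaxation time of the chain observed only while it is in $G$.

Many families of chains are closed under pinning. Examples are Glauber dynamics for list colorings and for Ising models with fields, and the Jerrum–Sinclair chain for matchings. A pinned chain is then a smaller member of the family, slowed only by its wasted proposals. Any bound on the relaxation time per sweep that holds for the family, proved or not, therefore bounds $\tau_{\rm pin}$.

The following lemma, proved in Appendix A.1, shows what a bound on $\tau_{\rm rel}(\eta)$ provides.

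**Lemma 2.2.** *Let $\tau\ge\max\{1,\tau_{\rm rel}(\eta)\}$ and $s\ge1$.*

1. *Every $f$ with range $R$ and stationary variance $v_\pi$ has $\mathrm{trv}^{(s)}(f)\le4\tau v_\pi/s+\eta R^2$.*
2. *Every initial law $\nu\le B\pi$ has $\mathrm{TVD}(\nu\mathcal M^s,\pi)\le\sqrt{B(e^{-s/\tau}+\eta)}$.*
3. *$\mathbb E_{x\sim\pi}\mathrm{TVD}(\mathcal M^s(x,\cdot),\pi)\le\sqrt{6\tau n\ln q/s+4\eta}$.*

**Example 2.3.** Let $S=\{0,1\}^n$ with $n\ge2$, and let $0<b\le\frac1{2n}$. The chain holds with probability $\frac12$ and flips bit $n$ with probability $b$. Otherwise it flips both bit $n$ and a uniformly chosen earlier bit.

The characters are eigenfunctions. Every single bit relaxes in $O(n)$ steps, while the parity needs $\tau_{\rm rel}=\tau_{\rm pin}=\frac1{2b}$ steps. Coordinate autocorrelations therefore miss an arbitrarily slow mode. Once $n-1$ bits are frozen, however, the last bit determines the parity and the mode becomes visible.

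### 2.1 From single coordinates to all functions

Pinning exposes slow modes in every chain, not only in this example. To prove this without losing a power of $n$, we observe the chain after a particular random time.

**Definition 2.4 (The lag).** Fix $t\ge1$ and an integer $r\ge1$, and let $J\doteq\{2\}\cup\{1,3,\dots,2r-1\}$. The *lag* is $\Lambda\doteq\sum_{k\in J}\Lambda_k$, where the $\Lambda_k$ are independent geometric variables on $\{0,1,\dots\}$ with means $t/k^2$. Thus $\mathbb E\Lambda<\frac32t$.

A *$j$-run* from $x$ consists of $\Lambda$ steps of $\mathcal M_j$. We write $u_j(x)$ for the law of coordinate $j+1$ at the end of the run.

**Theorem 2.5 (Local to global).** *Let $U\subseteq S$. Suppose that $d_H(u_j(x),u_j(y))\le\theta$ for every $j<n$ and all $x,y\in U$ in the same $j$-cell. Then every $g:S\to[0,1]$ satisfies*
$$\mathrm{Var}(g)\le48\,t\,\mathcal E_0(g)+300\,\pi(U^c)+3n\theta^2.\tag{2}$$
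*Moreover,*
$$\tau_{\rm pin}\big(3\cdot10^4\,\pi(U^c)+300\,n\theta^2\big)\le10^4\,t .\tag{3}$$

Neither $t$ nor $\pi(U^c)$ is multiplied by $n$. The first fact makes our estimate nearly tight, and the second makes its dependence on $\mathcal T$ optimal. Both come from the next inequality, in which all $n$ levels share one copy of the Dirichlet form. Put $D_j\doteq\mathbb E_{j+1}-\mathbb E_j$.

**Lemma 2.6.** *For every $s>0$ and $g:S\to\mathbb R$,*
$$\sum_{j<n}\big\|D_j\big(I-(I+sL_j)^{-1}\big)g\big\|^2\le\min\{s\,\mathcal E_0(g),\ \|g\|^2\}.$$

The resolvent $(I+sL_j)^{-1}$ runs $\mathcal M_j$ for a geometric time. Such a run forgets its start only at a polynomial rate in $s$, which is too slow for our purpose. The lag is designed so that its kernel is a signed combination of resolvents of bounded total weight, yet forgets at a stretched exponential rate. Both results are proved in Appendix A.2.

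## 3 PinPOINT

In this section we present the PINned POINcaré Test, which checks the hypothesis of Theorem 2.5 for $t=2,4,8,\dots$.

**A Prelude.** A direct test would compare two independent stationary states from the same cell. We cannot produce these reliably, because $\mathcal T$ says nothing about the pinned chains. We use two chains with different roles instead.

The first chain supplies a nearly stationary state $x$, whose coordinates are revealed one at a time. The second chain follows the revealed prefix and predicts $u_j(x)$. Its prediction depends on $x$ only through that prefix. Successful predictions therefore show that $u_j$ is nearly constant on cells, whatever the law of the second chain.

Given $\eta,\delta\in(0,1)$, set
$$\zeta\doteq\frac{\eta}{2\cdot10^5},\qquad\theta\doteq\sqrt{\zeta/n},\qquad r\doteq\Big\lceil3\log_2\frac{nq}\zeta\Big\rceil,\qquad m\doteq\Big\lceil\frac{qr}{\theta^2}\Big\rceil .$$

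> **Algorithm 1.**
>
> **Procedure** Trial$(t)$
> 1. Obtain $x$ and $y$ by two independent walks of $r\mathcal T$ steps of $\mathcal M$ from $x_0$.
> 2. For $j=0,\dots,n-1$:
>    - Make $m$ independent $j$-runs from $x$. Let $\hat u_j$ be the empirical law of coordinate $j+1$ at their ends.
>    - Do the same from $y$, obtaining $\hat v_j$.
>    - If $d_H(\hat u_j,\hat v_j)>3\theta$ or $\hat v_j(x_{j+1})=0$, **fail**.
>    - Replace $y$ by the end of the first run from $y$ whose coordinate $j+1$ equals $x_{j+1}$.
> 3. **Pass.**
>
> **Procedure** PinPOINT$(\mathcal M,x_0,\mathcal T,\eta,\delta)$
>
> For $i=1,2,\dots$:
> 1. Set $t=2^i$ and $K_i=\lceil8\zeta^{-1}\ln(8i^2/\delta)\rceil$.
> 2. Perform Trial$(t)$ independently $K_i$ times.
> 3. If at most $K_i\zeta/2$ trials fail, **return** $\hat\tau=10^4\,t$.

The following theorems are proved in Appendix A.3.

**Theorem 3.1 (Correctness of PinPOINT).** *If $\mathcal T\ge\tau_{\rm mix}$, the probability that PinPOINT returns a value $\hat\tau<\tau_{\rm pin}(\eta)$ is at most $\delta/4$. Outside this event, Lemma 2.2 applies with $\tau=\hat\tau$.*

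**Theorem 3.2 (Efficiency of PinPOINT).** *Suppose $\mathcal T\ge\tau_{\rm mix}$, and suppose that $\tau\doteq\tau_{\rm pin}(16^{-r})$, which is at most $\tau_{\rm pin}$, is finite. With probability at least $1-\delta/2$, PinPOINT returns*
$$\hat\tau=O\Big(\tau\log^2\frac{nq}\eta\Big)\qquad\text{after}\qquad\tilde O\Big(\Big(\frac{\mathcal T}\eta+\frac{\tau qn^2}{\eta^2}\Big)\log\frac2\delta\Big)\text{ transitions.}$$

Together they give, with probability at least $1-\delta$ and for an absolute constant $C$,
$$\tau_{\rm pin}(\eta)\ \le\ \hat\tau\ \le\ C\log^2\!\Big(\frac{nq}\eta\Big)\cdot\tau_{\rm pin}\Big(\big(\tfrac{\eta}{nq}\big)^{C}\Big).$$
Apart from the transitions, the algorithm only draws geometric variables and compares prefixes and histograms.

### 3.1 Discussion and comparison with prior work

**Comparison with DynaMITE.** The two complexity bounds have the same shape: the loose bound is divided by the precision, and a true parameter is divided by its square. DynaMITE remains the cheaper way to estimate one mean. One execution of PinPOINT bounds the inter-trace variance of every bounded function, including functions chosen later.

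**Comparison with lower bounds.** Call an algorithm *sound* if, on every chain with $\tau_{\rm mix}\le\mathcal T$, it returns a value below $\tau_{\rm rel}(\eta)$ with probability at most $\delta$. Say that it *improves the bound within $N$ transitions* if, with probability at least $\frac12$, it returns a value below $\mathcal T/6$ after at most $N$ transitions.

**Proposition 3.3.** *Let $\mathcal T\ge6$, $0<\eta\le\frac1{250}$ and $\delta\le\frac14$. Suppose a sound algorithm improves the bound on $\mathcal M$ within $N$ transitions.*

1. *If $\mathcal M$ is any chain with $S\ne\Sigma^n$ and $3\tau_{\rm mix}\le\mathcal T$, then $N\ge\frac{\mathcal T}{48\eta}\ln\frac1{2\delta}$.*
2. *If $\mathcal M$ is the lazy chain on $\{0,1\}^n$ that jumps to a uniform state, so that $\tau_{\rm rel}=2$, then $N\ge2^{n/2-1}$.*

Part 1 shows that the term $\mathcal T/\eta$ is needed on each such chain, and that $\eta$ cannot be zero. Part 2 is the familiar birthday obstruction. It shows that $\tau_{\rm pin}$ cannot be replaced by $\tau_{\rm rel}$ in Theorem 3.2.

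**Random instances need no mixing bound.** Let $\omega$ be a random instance with chain $\mathcal M^\omega$, stationary law $\pi^\omega$, and a start state of stationary mass at least $e^{-\ell}$, where $\ell\ge1$ is a known integer. Suppose we can draw pairs $(\omega,x)$ with $x\sim\pi^\omega$ given $\omega$. This is possible for a Bayesian posterior, such as that of the communities in the planted partition model: draw $x$ from the prior, then draw the data $\omega$.

**Corollary 3.4.** *Modify each trial to draw a fresh pair $(\omega,x)$ and to obtain $y$ by $t\ell$ steps from the start state.*

1. *Except with probability $\delta/4$, a returned value satisfies $\tau^\omega_{\rm pin}(\eta_\omega)\le\hat\tau$ for all $\omega$, for some numbers $\eta_\omega\ge0$ with $\mathbb E\,\eta_\omega\le\eta$.*
2. *If $\Pr(\tau_{\rm pin}^\omega>\tau)\le\zeta/16$, then with probability at least $1-\delta/2$ the algorithm returns $\hat\tau=O(\tau\log^2\frac{nq}\eta)$ after $\tilde O\big(\tau(\ell/\eta+qn^2/\eta^2)\log\frac2\delta\big)$ transitions.*

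**Limitations.** Our constants are large and have not been optimized. We do not know whether the factor $\log^2$ can be removed. For mixing from a single typical state, Lemma 2.2 loses a factor $n\ln q$, as bounds derived from relaxation times usually do.

## 4 Application to a counting problem

Suppose $\pi=w/Z$, where $w$ is computable and $Z$ is unknown. Following the self-reduction of Jerrum, Valiant and Vazirani [JVV86], a passing trial yields the estimate
$$\hat Z\doteq w(x)\Big/\prod_{j<n}\hat v_j(x_{j+1}).$$
A failing trial reports $0$. Lemma 2.6 controls the errors of all $n$ factors together.

**Theorem 4.1.** *Let $\varepsilon\in(0,1]$ and $\mathcal T\ge\tau_{\rm mix}$. Run PinPOINT with $\eta=\varepsilon^2/25$, and output the median of $\hat Z$ over $O(\log\frac2\delta)$ further trials at the final $t$. The probability of an output outside $[e^{-\varepsilon}Z,e^\varepsilon Z]$ is at most $\delta$. With probability at least $1-\delta$, the complexity is*
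$$\tilde O\Big(\Big(\frac{\mathcal T}{\varepsilon^2}+\frac{\tau_{\rm pin}qn^2}{\varepsilon^4}\Big)\log\frac2\delta\Big).$$

Take $\mathcal M$ to be lazy Glauber dynamics on the proper $q$-colorings of a graph with $n$ vertices and edge set $E$, and let $\varepsilon$ be constant. The reduction in [CHU20] needs a relaxation bound for each of $|E|$ subgraphs, and pays that bound about $|E|^2$ times. Theorem 4.1 needs a mixing bound only for the input graph, and costs $\tilde O(\mathcal T+\tau_{\rm pin}qn^2)$. Here $\tau_{\rm pin}$ is the true relaxation time under the worst precoloring of an initial segment of the vertices.

## A A Compendium of Proofs

Facts (B1)–(B5) are stated in Appendix B.

### A.1 Pinned relaxation time properties

Let $\tau\ge\max\{1,\tau_j(\eta)\}$ and $g:S\to[0,1]$. The minimizer in (1) can be taken with values in $[0,1]$, so $\|g-\mathbb E_jg\|^2\le\tau\mathcal E_j(g)+\eta$.

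Apply this to $g_s\doteq\mathcal M_j^sg$, and put $d_s\doteq\|g_s-\mathbb E_jg\|^2$. Since $0\preceq\mathcal M_j\preceq I$,
$$d_s-d_{s+1}=\langle g_s,(I-\mathcal M_j^2)g_s\rangle\ge\mathcal E_j(g_s)\ge(d_s-\eta)/\tau .$$
Therefore
$$d_s\le(1-1/\tau)^sd_0+\eta .\tag{4}$$

*Proof of Lemma 2.2.* We take $j=0$, and may assume $\eta<1$.

(1) Rescale $f$ to $[0,1]$. Its lag-$i$ autocovariance is at most $d_{\lfloor i/2\rfloor}$. Hence
$$\mathrm{trv}^{(s)}\le\eta+\frac{2v_\pi}s\sum_{i\ge0}(1-1/\tau)^{\lfloor i/2\rfloor}=\eta+\frac{4\tau v_\pi}s .$$

(2) For any event $A$ we have $\nu\mathcal M^s(A)-\pi(A)=\langle\nu/\pi,\ \mathcal M^s\mathbf 1_A-\pi(A)\rangle$. Apply Cauchy–Schwarz, $\|\nu/\pi\|^2\le B$, and (4).

(3) We use the entropy increment argument of [BDKY15]. For a stationary trace, let
$$\Delta_i\doteq H(X_{i+1}\mid X_0)-H(X_i\mid X_0)=\mathbb E\,\mathrm{KL}\big(\mathcal M^i(X_1,\cdot)\,\|\,\mathcal M^{i+1}(X_0,\cdot)\big).$$
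Some $i<s$ has $\Delta_i\le n\ln q/s$. By (B3), $\mathbb E\,d_H^2(\mathcal M^i(X_1,\cdot),\mathcal M^{i+1}(X_0,\cdot))\le\Delta_i$. By laziness, the same expression with $X_0$ in place of $X_1$ is at most $2\Delta_i$.

So the coordinates of the vector $g(x)\doteq\sqrt{\mathcal M^i(x,\cdot)}$ have total energy at most $3\Delta_i$. Let $a$ be the mean of $g$ on $G$, so that $|g-a|^2\le2$ everywhere. Summing (1) over coordinates gives $\mathbb E|g-a|^2\le3\tau\Delta_i+2\eta$. For independent $X,X'\sim\pi$, it follows that $\mathbb E|g(X)-g(X')|^2\le6\tau\Delta_i+4\eta$.

The claim at time $i$ follows from $\mathrm{TVD}\le d_H$ and convexity. The distance to $\pi$ is nonincreasing in time, which gives the claim at time $s$. ∎

### A.2 The local-to-global theorem

Nothing in this subsection uses irreducibility. The $D_j$ are mutually orthogonal projections with $\sum_{j<n}D_jg=g-\mathbb Eg$.

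*Proof of Lemma 2.6.* Let $Q_j\doteq(I+sL_j)^{-1}$. By (B1),
$$0\preceq Q_0\preceq Q_1\preceq\dots\preceq Q_n=I .$$
Thus $0\preceq Q_{j+1}-Q_j\preceq I$.

The chain $\mathcal M_{j+1}$ preserves the $(j+1)$-cells and the law $\pi$ on each of them. Hence $D_jL_{j+1}=0$, and so $D_jQ_{j+1}=D_j$. It follows that
$$\|D_j(I-Q_j)g\|^2=\|D_j(Q_{j+1}-Q_j)g\|^2\le\|(Q_{j+1}-Q_j)g\|^2\le\langle g,(Q_{j+1}-Q_j)g\rangle .$$
The sum over $j$ telescopes to $\langle g,(I-Q_0)g\rangle$. Finally, $I-Q_0\preceq sL_0$ and $I-Q_0\preceq I$. ∎

A geometric variable of mean $s$ has generating function $z\mapsto(1+s(1-z))^{-1}$. The kernel of a $j$-run is therefore the self-adjoint Markov operator
$$F_j\doteq\varphi(tL_j),\qquad\varphi(z)\doteq\prod_{k\in J}(1+z/k^2)^{-1}.$$

**Lemma A.1.** *We have $\varphi(z)=\sum_{k\in J}c_k(1+z/k^2)^{-1}$ with $\sum c_k=1$ and $\sum|c_k|\le4$. Also, $\varphi(z)\le2^{-r}$ for $z\ge4r^2$.*

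*Proof.* For $z\ge4r^2$ every factor of $\varphi$ is at most $\frac12$, which gives the last claim. Partial fractions give $c_k=\prod_{l\in J\setminus\{k\}}(1-k^2/l^2)^{-1}$, and $\sum c_k=\varphi(0)=1$.

Euler's product $\cos(\pi z/2)=\prod_{l\text{ odd}}(1-z^2/l^2)$ yields
$$\prod_{l\text{ odd}}\Big|1-\frac4{l^2}\Big|=1,\qquad\prod_{l\text{ odd},\ l\ne k}\Big|1-\frac{k^2}{l^2}\Big|=\frac{\pi k}4\quad(k\text{ odd}).$$
For $k\in J$ the factors with $l>2r-1$ lie in $(0,1)$, so omitting them increases these products. Hence $|c_2|\le1$, and $|c_k|\le\frac4\pi\cdot\frac4{k|k^2-4|}$ for odd $k$.

Over odd $k\ge3$, the terms $\frac4{k(k^2-4)}=\frac1{(k-2)k}-\frac1{k(k+2)}$ sum to $\frac13$. So $\sum|c_k|\le1+\frac4\pi(\frac43+\frac13)<4$. ∎

Define $\Phi g\doteq\sum_{j<n}D_jF_jg$. By Lemma A.1,
$$g-\mathbb Eg-\Phi g=\sum_{k\in J}c_k\sum_{j<n}D_j\big(I-(I+tk^{-2}L_j)^{-1}\big)g .$$
Each inner sum is orthogonal. Lemma 2.6 and the triangle inequality give
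$$\|g-\mathbb Eg-\Phi g\|\le4\sqrt{t\,\mathcal E_0(g)},\qquad\|\Phi g\|\le5\|g\| .\tag{5}$$
Since $\Phi\mathbf 1=0$, every $U\subseteq S$ satisfies
$$\sum_{j<n}\|D_jF_j\mathbf 1_U\|^2=\|\Phi\mathbf 1_{U^c}\|^2\le25\,\pi(U^c).\tag{6}$$

*Proof of (2).* Let $\kappa_j\doteq\mathbb E_j[g\mathbf 1_U]/\mathbb E_j[\mathbf 1_U]\in[0,1]$, with $0/0=0$, and let $w_j\doteq(g-\kappa_j)\mathbf 1_U$. Both $D_j$ and $F_j$ commute with multiplication by $\kappa_j$. Hence
$$\Phi g=\Phi(g\mathbf 1_{U^c})+\sum_j\kappa_jD_jF_j\mathbf 1_U+\sum_jD_jF_jw_j .\tag{7}$$
Both sums are orthogonal. By (5) and (6), each of the first two terms has norm at most $5\sqrt{\pi(U^c)}$.

For the third term, fix a $j$-cell $c$. If $c$ misses $U$, then $w_j=0$ on $c$. Otherwise let $\gamma\doteq\pi(U\mid c)$, and let $X,X'$ be independent with law $\pi(\cdot\mid U\cap c)$. For $a\in\Sigma$, write
$$Y_a\doteq u_j(X)(a),\qquad Y'_a\doteq u_j(X')(a),\qquad\nu(a)\doteq\mathbb EY_a .$$
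Stationarity gives $p_j(a)=\mathbb E[u_j(\cdot)(a)\mid c]\ge\gamma\nu(a)$.

The function $w_j$ has mean zero on $c$, and $F_j$ is self-adjoint. So on the subcell of $c$ where coordinate $j+1$ equals $a$,
$$D_jF_jw_j=\frac{\mathbb E[w_j\,u_j(\cdot)(a)\mid c]}{p_j(a)}=\frac{\gamma\,\mathrm{Cov}(g(X),Y_a)}{p_j(a)} .$$
Since $g$ takes values in $[0,1]$, Cauchy–Schwarz gives
$$\mathrm{Cov}(g(X),Y_a)^2\le\tfrac14\big(\mathbb E|Y_a-Y'_a|\big)^2\le\nu(a)\,\mathbb E\big(\sqrt{Y_a}-\sqrt{Y'_a}\big)^2 .$$
Summing over the subcells,
$$\mathbb E[(D_jF_jw_j)^2\mid c]\le\gamma\,\mathbb E\,d_H^2(u_j(X),u_j(X'))\le\theta^2 .$$
The third term of (7) therefore has norm at most $\theta\sqrt n$. With (5) we obtain
$$\sqrt{\mathrm{Var}(g)}\le4\sqrt{t\,\mathcal E_0(g)}+10\sqrt{\pi(U^c)}+\theta\sqrt n ,$$
and (2) follows by squaring. ∎

It remains to convert the additive error in (2) into a discarded set. He et al. [HJL+26] prove a result of this type for the chain that rejects moves out of the retained set. The version we need loses only a constant factor. Its last step is Maz'ya's dyadic truncation argument.

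**Lemma A.2 (Trimming).** *Let a reversible chain with Dirichlet form $\mathcal E$ satisfy $\mathrm{Var}(g)\le A\mathcal E(g)+\beta$ for all $g:S\to[0,1]$. Then there is a set $G$ with $\pi(G^c)\le96\beta$ such that $\min_{a\in\mathbb R}\mathbb E[\mathbf 1_G(g-a)^2]\le192A\,\mathcal E(g)$ for all $g:S\to\mathbb R$.*

*Proof.* Call $B\subseteq S$ *weak* if some $h:S\to[0,1]$ satisfies
$$h=1\text{ on }B,\qquad\pi(h=0)\ge\tfrac12,\qquad12A\,\mathcal E(h)<\pi(B).$$
Take a maximal family of disjoint weak sets $B_i$, with witnesses $h_i$. Let $G$ be the complement of their union, and let $b\doteq\pi(G^c)$.

*The discarded mass is small.* Let $W\doteq\sum_i\xi_ih_i$ with independent standard Gaussians $\xi_i$. Apply the hypothesis, rescaled to $[-1,1]$, to $\cos W$ and $\sin W$. For independent $X,X'\sim\pi$ this gives
$$\mathbb E\big[1-\cos(W(X)-W(X'))\big]=\mathrm{Var}(\cos W)+\mathrm{Var}(\sin W)\le A\mathcal E(W)+8\beta .$$
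Averaging over the Gaussians,
$$\mathbb E\Big[1-e^{-\frac12\sum_i(h_i(X)-h_i(X'))^2}\Big]\le A\sum_i\mathcal E(h_i)+8\beta\le\frac b{12}+8\beta .$$
With probability at least $b/2$, some $i$ has $X\in B_i$ and $h_i(X')=0$. The left side is thus at least $(1-e^{-1/2})b/2\ge b/6$, and so $b\le96\beta$.

*The inequality holds on $G$.* Let $a$ be a $\pi$-median of $g$, and let $g_\pm$ be the positive and negative parts of $g-a$. For $l\in\mathbb Z$, put $f_l\doteq\min\{1,2^{-l}(g_+-2^l)_+\}$. By maximality no subset of $G$ is weak, so
$$\pi(G\cap\{g_+\ge2^{l+1}\})\le12A\,\mathcal E(f_l).$$
The functions $2^lf_l$ are nondecreasing functions of $g_+$ and sum to $g_+$. Therefore
$$\mathbb E[\mathbf 1_Gg_+^2]\le\sum_l4^{l+2}\,\pi(G\cap\{g_+\ge2^{l+1}\})\le192A\sum_l\mathcal E(2^lf_l)\le192A\,\mathcal E(g_+).$$
The same holds for $g_-$, and $\mathcal E(g_+)+\mathcal E(g_-)\le\mathcal E(g)$. ∎

*Proof of (3).* Fix $j$ and a $j$-cell $c$. The chain $\mathcal M_j$ on $c$ satisfies the hypothesis of Theorem 2.5 with the set $U\cap c$, because the first $j$ coordinates are constant on $c$.

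By (2) and Lemma A.2, inequality (1) holds on $c$ with constant $192\cdot48\,t\le10^4t$, after discarding conditional mass at most $96\,(300\,\pi(U^c\mid c)+3n\theta^2)$. Averaging over the cells gives (3). ∎

### A.3 Analysis of PinPOINT

The parameters satisfy $2^{-r}\le(\zeta/nq)^3$ and $r\ge50$. If $\hat u$ is the empirical law of $m$ draws from $u$, then (B3) and (B4), applied to each symbol, give
$$\Pr\big(d_H(\hat u,u)>\theta\big)\le2qe^{-m\theta^2/q}\le2qe^{-r}\le\frac{\zeta^3}{2n}.\tag{8}$$

Let $\sigma$ denote the randomness of the second chain: its initial state and the random numbers that drive its runs. For the analysis, we let the second chain continue regardless of the Hellinger comparisons, until some $\hat v_j(x_{j+1})$ is zero. Then $\hat v_j$, and whether it is defined, depend only on $\sigma$ and $x_1,\dots,x_j$.

**Lemma A.3 (Soundness of a trial).** *Suppose $x\sim\pi$ is independent of $\sigma$. Let $\phi_\sigma$ be the failure probability given $\sigma$, and let $\phi\doteq\mathbb E\phi_\sigma$. For each $\sigma$ there is a set $U$ with $\pi(U^c)\le2\phi_\sigma$ on which every $\hat v_j$ is defined and $d_H(u_j(x),\hat v_j)\le4\theta$. Consequently,*
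$$\tau_{\rm pin}(6\cdot10^4\phi+2\cdot10^4\zeta)\le10^4t .$$

*Proof.* Fix $\sigma$, and let $U$ be the set of $x$ for which the trial passes with probability at least $\frac12$. Markov's inequality gives $\pi(U^c)\le2\phi_\sigma$.

Let $x\in U$. By (8), with probability greater than $\frac12$ every $\hat u_j$ is within $\theta$ of $u_j(x)$. Some outcome both has this property and passes, so $d_H(u_j(x),\hat v_j)\le4\theta$ for all $j$.

Two states of $U$ in the same $j$-cell have the same $\hat v_j$. Thus Theorem 2.5 applies with $8\theta$ in place of $\theta$. Choose $\sigma$ with $\phi_\sigma\le\phi$, and use $n\theta^2=\zeta$. ∎

**Lemma A.4 (Completeness of a trial).** *Let $\tau\doteq\tau_{\rm pin}(16^{-r})$ and $t\ge32r^2\tau$. If the initial states $x,y$ are independent and each is within TVD $2^{-r}$ of $\pi$, then the trial fails with probability at most $\zeta/16$.*

*Proof.* We proceed in three steps.

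*Runs forget their start.* Let $g$ indicate that coordinate $j+1$ equals $a$, and let $\mu$ be the spectral measure of $g-\mathbb E_jg$ for $L_j$. Put $\lambda\doteq\frac1{8\tau}$ and $s\doteq\lceil\tau r\ln16\rceil$. By (4),
$$2\cdot16^{-r}\ge d_s\ge(1-\lambda)^{2s}\mu[0,\lambda]\ge e^{-s/(2\tau)}\mu[0,\lambda]\ge\tfrac12\,4^{-r}\mu[0,\lambda].$$
So $\mu[0,\lambda]\le4\cdot4^{-r}$. For $z>\lambda$, Lemma A.1 gives $\varphi(tz)\le2^{-r}$. Hence $\|F_jg-\mathbb E_jg\|^2\le5\cdot4^{-r}$. Summing the norms over $a$,
$$\mathbb E\|u_j-p_j\|_1\le\alpha\doteq3q2^{-r}\le\zeta^3/n^3 .\tag{9}$$

*The second chain has nearly the right law.* At a cost of $2\cdot2^{-r}$ in probability, assume that $x$ and $y$ start exactly stationary. Let $\Pi_j$ be the law of a pair obtained by drawing a $j$-cell $c$ from $\pi$, and then two independent states from $\pi(\cdot\mid c)$.

Consider the variant of the second chain that makes $j$-runs until one ends with the symbol $a=x_{j+1}$. If that has probability zero, it moves to a fixed state of the required cell. The variant agrees with the actual chain until the trial fails.

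Suppose $(x,y)\sim\Pi_j$, and condition on $x$. If $y$ had the tilted law $\pi(y\mid c)\,u_j(y)(a)/p_j(a)$, then by stationarity the new $y$ would have exactly the law $\pi(\cdot\mid c,a)$. The distance between the true and tilted laws of $y$ is $\frac12\mathbb E\big[\,|u_j(\cdot)(a)/p_j(a)-1|\ \big|\ c\big]$. By (9), its average over $x$ is at most $\alpha/2$. By induction, the pair at level $j$ is within TVD $j\alpha/2$ of $\Pi_j$.

*Each level rarely fails.* Under $\Pi_j$, failure at level $j$ requires one of three events.

- One of $u_j(x),u_j(y)$ is farther than $\theta/2$ from $p_j$. By (9), (B3) and Markov's inequality, this has probability at most $8\alpha/\theta^2$.
- One of the two empirical laws has error above $\theta$. By (8), this has probability at most $\zeta^3/n$.
- No run from $y$ matches $x_{j+1}$. This has probability $\mathbb E\sum_ap_j(a)(1-u_j(y)(a))^m\le\alpha+q/m$, because $z(1-z)^m\le1/m$ on $[0,1]$.

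Since $q/m\le\zeta/(nr)$, the total failure probability is at most
$$2^{1-r}+n\Big(\frac{n\alpha}2+\frac{8n\alpha}\zeta+\frac{\zeta^3}n+\alpha+\frac\zeta{nr}\Big)\le12\zeta^2+\frac\zeta r\le\frac\zeta{16}.\qquad∎$$

*Proof of Theorem 3.1.* If Trial$(2^i)$ fails with probability at least $\zeta$, then by (B4) round $i$ returns with probability at most $e^{-K_i\zeta/8}\le\delta/(8i^2)$. These probabilities sum to less than $\delta/4$.

Suppose instead that the returning round has failure probability below $\zeta$. By (B2), the same trial with $x$ exactly stationary has failure probability $\phi\le2\zeta$. Lemma A.3 now gives $\tau_{\rm pin}(\eta)\le\hat\tau$, since $1.4\cdot10^5\zeta\le\eta$. ∎

*Proof of Theorem 3.2.* Let $i^*$ be the first index with $2^{i^*}\ge32r^2\tau$, so that $2^{i^*}\le64r^2\tau$. By (B2), Lemma A.4 and (B4), the algorithm continues past round $i^*$ with probability at most $\delta/8$. Otherwise $\hat\tau\le6.4\cdot10^5r^2\tau$.

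Round $i$ makes at most $N_i\doteq2nmK_i$ runs. The lag satisfies
$$\mathbb Ee^{\Lambda/(4t)}\le\prod_{k\in J}\Big(1-\frac1{2k^2}\Big)^{-1}\le e^2 .$$
So these runs take more than $12\cdot2^iN_i$ steps with probability at most $e^{-N_i}\le\delta/(8i^2)$. Hence, with probability at least $1-\delta/2$, the complexity is at most
$$\sum_{i\le i^*}K_i\big(2r\mathcal T+24nm2^i\big)=O\Big(\Big(\frac{r\,i^*\mathcal T}\eta+\frac{r^3\tau qn^2}{\eta^2}\Big)\log\frac{2i^*}\delta\Big).\qquad∎$$

### A.4 Proofs for Section 3.1

*Proof of Proposition 3.3.* Let $b\doteq3/\mathcal T$.

(1) Choose $z\in\Sigma^n\setminus S$, and let $a\doteq2\eta b/(1-2\eta)\le12\eta/\mathcal T$. Define a chain on $S\cup\{z\}$ by
$$\mathcal M'(x,\cdot)=(1-2a)\mathcal M(x,\cdot)+a\mathbf 1_x+a\mathbf 1_z\quad(x\in S),\qquad\mathcal M'(z,\cdot)=(1-b)\mathbf 1_z+b\pi .$$
It is lazy and reversible with respect to $\pi'=(1-2\eta)\pi+2\eta\mathbf 1_z$. Coupling it with $\mathcal M$ shows that its distance from $\pi'$ after $\mathcal T$ steps is at most $\max\{\frac18,e^{-3}\}+2a\mathcal T+2\eta\le\frac14$. So it satisfies the promise.

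Every $G$ with $\pi'(G)\ge1-\eta$ contains $z$. For $g=\mathbf 1_z$, the left side of (1) is at least $\eta$ and the energy is $2\eta b$. Thus $\mathcal M'$ has $\tau_{\rm rel}(\eta)\ge\mathcal T/6$.

Each transcript of at most $N$ transitions is at least $(1-2a)^N\ge e^{-4aN}$ times as likely under $\mathcal M'$ as under $\mathcal M$. Soundness gives $\frac12e^{-4aN}\le\delta$, which is the claim.

(2) Split $\{0,1\}^n$ uniformly at random into two equal halves. Let $\mathcal M'$ hold with probability $\frac12$, jump to a uniform state with probability $b$, and otherwise jump to a uniform state of its current half. Its mixing time is at most $\mathcal T$. The indicator of one half has energy $b/4$, and the left side of (1) is at least $\frac18$. So $\tau_{\rm rel}(\eta)\ge\mathcal T/6$.

At request $i$, at most $i$ states have been seen. Under either chain, a jump lands on one of them with probability at most $2i/2^n$. Otherwise, averaging over the split, it lands on a uniform unseen state. The transcripts of the two chains are therefore within TVD $N^2/2^n$. Soundness forces this distance to be at least $\frac14$. ∎

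*Proof of Corollary 3.4.* Given $\omega$, the state $x$ is stationary and independent of the second chain. Let $\phi_\omega$ be the failure probability given $\omega$. Lemma A.3 gives part 1 with $\eta_\omega=6\cdot10^4\phi_\omega+2\cdot10^4\zeta$, since the returning round has $\mathbb E\phi_\omega<\zeta$ except with probability $\delta/4$.

For part 2, let $t\ge32r^2\tau$. If $\tau^\omega_{\rm pin}\le\tau$, then (B2) puts $y$ within $e^{\ell/2-t\ell/\tau}\le2^{-r}$ of $\pi^\omega$. By Lemma A.4, a trial fails with probability at most $\zeta/16+\zeta/16$. The proof of Theorem 3.2 now applies, with $t\ell$ in place of $2r\mathcal T$. ∎

### A.5 Application to counting

*Proof of Theorem 4.1.* As in Theorem 3.1, except with probability $\delta/4$ the final $t$ has $\phi\le2\zeta$. Consider one further trial with $x\sim\pi$ exactly. Let $h_j\doteq d_H(\hat v_j,p_j)$, with $h_j=\infty$ if $\hat v_j$ is undefined.

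*The predictions have small total error.* Fix $\sigma$ and take $U$ from Lemma A.3. Let $\gamma_j\doteq\mathbb E_j\mathbf 1_U$, and let $\nu_j$ be the mean of $u_j$ over the part of the $j$-cell that lies in $U$. On the subcell with symbol $a$,
$$D_jF_j\mathbf 1_U=\gamma_j\big(\nu_j(a)/p_j(a)-1\big).$$
By (6) and (B3),
$$\sum_j\mathbb E\big[\gamma_j^2\,d_H^2(\nu_j,p_j)\big]\le25\,\pi(U^c)\le50\phi_\sigma .$$
Convexity gives $d_H(\nu_j,\hat v_j)\le4\theta$ on cells that meet $U$.

Let $V$ be the event that $\gamma_j\ge\frac12$ for all $j\le n$. By (B5), $\pi(V^c)\le4\phi_\sigma$. The last two bounds on $d_H$ give $\mathbb E[\mathbf 1_V\sum_jh_j^2]\le32\zeta+400\phi_\sigma$. Averaging over $\sigma$, and setting $s\doteq\eta/10=\varepsilon^2/250$,
$$\Pr\Big(\sum_jh_j^2>s\Big)\le8\zeta+\frac{832\zeta}s<0.05 .$$

*The product is accurate.* Let $\xi_j\doteq\sqrt{\hat v_j(x_{j+1})/p_j(x_{j+1})}-1$ if $\sum_{i\le j}h_i^2\le s$, and let $\xi_j\doteq0$ otherwise. The condition depends only on $\sigma,x_1,\dots,x_j$. When it holds, the conditional mean of $\xi_j$ is $-h_j^2/2$, and its conditional second moment is at most $h_j^2$.

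By Markov's and Chebyshev's inequalities, with probability at least $1-\frac2{25}$,
$$\sum_j\xi_j^2\le25s\qquad\text{and}\qquad\Big|\sum_j\xi_j\Big|\le5\sqrt s+\frac s2 .$$
On this event $|\xi_j|\le\frac12$, so $|\ln(1+\xi_j)-\xi_j|\le\xi_j^2$. If also $\sum_jh_j^2\le s$ and the trial passes, then
$$|\ln(\hat Z/Z)|=2\Big|\sum_j\ln(1+\xi_j)\Big|\le10\sqrt s+51s\le\varepsilon .$$

Including failure of the trial and the error of the initial walk, one estimate is inaccurate with probability at most $0.05+0.08+3\zeta<\frac14$. The median of $O(\log\frac2\delta)$ estimates is therefore accurate except with probability $\delta/2$. The complexity follows from Theorem 3.2 and the tail bound for the lag in its proof. ∎

## B Results used from the literature

**(B1)** If $0\prec A\preceq B$ are self-adjoint operators, then $B^{-1}\preceq A^{-1}$.

**(B2)** After $r\tau_{\rm mix}$ steps, a chain is within TVD $2^{-r}$ of $\pi$. After $s$ steps from $x$, a lazy reversible chain is within TVD $\pi(x)^{-1/2}e^{-s/\tau_{\rm rel}}$ of $\pi$ [LP17].

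**(B3)** The function $d_H^2$ is convex, $\mathrm{TVD}\le d_H$, and $d_H^2(\mu,\nu)\le\min\{\|\mu-\nu\|_1,\ \mathrm{KL}(\mu\|\nu),\ \chi^2(\mu\|\nu)\}$.

**(B4)** Let $X$ be binomial with parameters $K$ and $p$. The probability that $X/K\ge b$ for $b\ge p$, or that $X/K\le b$ for $b\le p$, is at most $e^{-K\,\mathrm{KL}(b\|p)}$. In particular, $\Pr(X\le K\zeta/2)\le e^{-K\zeta/8}$ if $p\ge\zeta$, and $\Pr(X\ge K\zeta/2)\le e^{-K\zeta/8}$ if $p\le\zeta/8$.

**(B5)** A nonnegative martingale $(M_j)$ satisfies $\Pr(\max_jM_j\ge b)\le\mathbb EM_0/b$.

## References

[AB01] D. Aldous, A. Bandyopadhyay. How to combine fast heuristic Markov chain Monte Carlo with slow exact sampling. arXiv:math/0106159.

[BBM10] N. Bhatnagar, A. Bogdanov, E. Mossel. The computational complexity of estimating convergence time. arXiv:1007.0089.

[BDKY15] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.

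[BJV19] N. Biswas, P. Jacob, P. Vanetti. Estimating convergence of Markov chains with L-lag couplings. NeurIPS 2019.

[BM07] I. Benjamini, B. Morris. The birthday problem and Markov chain Monte Carlo. arXiv:math/0701390.

[CE22] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS 2022.

[CFJ+25] X. Chen, W. Feng, Z. Ju, T. Miao, Y. Yin, X. Zhang. Faster mixing of the Jerrum–Sinclair chain. arXiv:2504.02740.

[CHU20] C. Cousins, S. Haddadan, E. Upfal. Making mean-estimation more efficient using an MCMC trace variance approach: DynaMITE. arXiv:2011.11129.

[CT18] R. Combes, M. Touati. Computationally efficient estimation of the spectral gap of a Markov chain. arXiv:1806.06047.

[GGA15] R. Grosse, Z. Ghahramani, R. Adams. Sandwiching the marginal likelihood using bidirectional Monte Carlo. Preprint, 2015.

[GR00] O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. ECCC, 2000.

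[HJL+26] Y. He, T. Jiang, Z. Lei, S. Wang, C. Zhang. Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework. arXiv:2605.05877.

[HKL+17] D. Hsu, A. Kontorovich, D. Levin, Y. Peres, C. Szepesvári. Mixing time estimation in reversible Markov chains from a single sample path. arXiv:1708.07367.

[HZCU21] S. Haddadan, Y. Zhuang, C. Cousins, E. Upfal. Fast doubly-adaptive MCMC to estimate the Gibbs partition function with weak mixing time bounds. arXiv:2111.07372.

[JE26] N. Judd, A. Esposito. On the impossibility of estimating the average mixing time. arXiv:2610.10860.

[JVV86] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 1986.

[LP17] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[LY93] S. Lu, H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Comm. Math. Phys.*, 1993.

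[PW96] J. Propp, D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms*, 1996.

[WK19] G. Wolfer, A. Kontorovich. Estimating the mixing time of ergodic Markov chains. arXiv:1902.01224.
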